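# How Much Time Does Loss Re-weighting Save? Step Counts for Square-Loss Unconstrained Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Thrampoulidis showed that, in the square-loss unconstrained features model with STEP imbalance ratio $R$, reweighting lets gradient flow learn minority features about $\sqrt R$ times earlier. We determine how much of this gain survives when gradient descent steps are counted. From their spectral initialization of vanishing scale $e^{-\delta}$, unweighted training with the best constant step size takes about $\sqrt R\,\delta$ steps. No fixed choice of majority weight, minority weight and step size saves a factor of four, provided training converges, with uniformly bounded iterates, from a neighborhood of the initialization. If the limit must be strictly linearly stable, the best factor tends to exactly two as $R\to\infty$. We prove companion bounds for wide Gaussian initialization and, under descent and curvature conditions, for every small initialization. In contrast, switching the reweighting off early fits all classes from small spectral initialization in $O(\delta+\log R)$ steps. This order is optimal among schedules that are stable at every step.

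## I. Introduction

When some classes have far fewer examples than others, it is common to give their examples more weight in the training loss. In overparameterized networks, the effect of these weights fades with long training, although it is visible early on [2], [3].

Zhao and Thrampoulidis [1] explain the early effect with a small-scale model (SSM), in which majority classes are $R$ times larger than minority classes. Under gradient flow, vanilla empirical risk minimization (ERM) separates the minorities at rescaled time $1$. Their inverse square-root weights reduce this time to $1/\sqrt{R+1}$.

However, multiplying all weights by a constant speeds up gradient flow by that constant. Gradient descent (GD) has no such freedom, because curvature limits its step size. This leaves two questions:

*How many steps can reweighting save? Does it matter when the weights are applied?*

We answer both in the SSM, at initialization scale $e^{-\delta}$.

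1. **Fixed weights save only a constant factor.** From spectral initialization with $\delta\to\infty$, the factor is below four whenever GD converges with uniformly bounded iterates from a neighborhood. Loss spikes are allowed. If the limit is strictly linearly stable, the best factor tends to two as $R\to\infty$, and the weights of [1] attain it (Theorem 2 and Corollary 9).
2. **The obstruction extends to other initializations.** For wide Gaussian initialization, under a mild step-size restriction, GD is either slow or makes arbitrarily large excursions with probability bounded below along a sequence of widths (Theorem 5). Under descent and curvature conditions, every small initialization needs $\Omega(\sqrt R\,\delta)$ steps (Theorem 6).
3. **Stopping the reweighting early removes the obstruction.** From small spectral initialization, one switch gives $O(\delta+\log R)$ stable steps. For $\delta\ge2+\log R$, fixed weights need $\Omega(\sqrt R)$ steps under every step-size schedule that is stable at each step (Theorems 7 and 8).

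Section II illustrates the mechanism, Section III sets up the model, and Section IV proves the results. Appendix A discusses earlier work, and Appendix B contains the auxiliary proofs.

## II. Motivating Example

Take $R=100$, and let $\beta$ be the step size times the minority weight. While the feature separating two minorities is small, it grows by a factor of about $1+\beta$ per step. Vanilla ERM requires $\beta\le1/10$, so it needs about $10.5\,\delta$ steps.

Square-root reweighting makes the minority weight ten times larger. But all examples share one classifier, whose squared norm reaches $10$ once the majorities are fitted. The curvature seen by a minority example is then $11\beta$ in units of the inverse step size. Stability requires $\beta<2/11$, which still leaves about $6\,\delta$ steps.

This calculation does not settle the question. Shrinking the classifier and enlarging the embeddings produces much flatter minimizers, and an unstable run might find one after a loss spike. Our main lower bound shows that GD cannot do so reliably once the curvature above exceeds $4$.

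## III. Small-Scale Model

### A. Model Description

**Data.** As in [1], there are $k=2m\ge4$ classes. The first $m$ have $R\ge2$ examples each, and the others have one each. Put $r=\sqrt R$ and $n=m(R+1)$. For the one-hot label matrix $Y$, the target is $Z=(I_k-\frac1k\mathbf 1\mathbf 1^\top)Y$.

**Training.** The parameters are $\theta=(W,H)\in\mathbb R^{k\times d}\times\mathbb R^{d\times n}$, with $d\ge k$. GD depends only on the products of the step size with the two weights. Call them $\alpha>0$ for majorities and $\beta>0$ for minorities, and put $\Omega=\operatorname{diag}(\alpha I_{mR},\beta I_m)$. We therefore take unit steps on $\mathcal L=\frac12\|(Z-WH)\Omega^{1/2}\|_F^2$:

$$F(W,H)=(W+EH^\top,\;H+W^\top E),\qquad E=(Z-WH)\Omega. \tag{1}$$

Vanilla ERM has $\beta=\alpha$. The weights of [1] have $\beta=r\alpha$.

**Sharpness.** We use the Euclidean norm for $\theta$ and the operator norm for matrices, unless marked otherwise. The Hessian has quadratic form

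$$\|(\Delta_WH+W\Delta_H)\Omega^{1/2}\|_F^2-2\langle E,\Delta_W\Delta_H\rangle .$$

Let $\lambda(\theta)$ be its largest eigenvalue. Rank-one test directions and Cauchy–Schwarz give

$$\max\{\|\Omega\|\|W\|^2,\ \|H\Omega H^\top\|,\ \|E\|\}\le\lambda\le\|\Omega\|\|W\|^2+\|H\Omega H^\top\|+\|E\|. \tag{2}$$

**Learning time.** Let $N$ be the first step at which every column of $Z-WH$ has norm at most $1/4$.

**Initialization.** Put $\varepsilon=e^{-\delta}$, with $\delta\ge1$. Let $Z=U\Sigma V^\top$ be a compact SVD. The *spectral initialization* of [1] is $W=\varepsilon UQ^\top$ and $H=\varepsilon QV^\top$, where $Q^\top Q=I_{k-1}$.

**Admissible weights.** We call $(\alpha,\beta)$

- *stable at $\delta$* if GD from the spectral initialization converges to a global minimizer with $\lambda<2$;
- *reliable at $\delta$* if all runs from some neighborhood of that initialization stay in one bounded set and converge to global minimizers.

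Stable weights are reliable, by Lemma B.1. Reliability allows an arbitrarily small neighborhood and an arbitrarily large bounded set.

### B. Spectral Coordinates

**Two pairs of classes.** Let

$$u_+=\frac{\mathbf e_1-\mathbf e_2}{\sqrt2},\quad u_-=\frac{\mathbf e_{k-1}-\mathbf e_k}{\sqrt2},\quad v_+=\frac{Z^\top u_+}{r},\quad v_-=Z^\top u_- .$$

These unit vectors satisfy $Zv_+=ru_+$, $Zv_-=u_-$, $\Omega v_+=\alpha v_+$ and $\Omega v_-=\beta v_-$. Put $p_\pm=W^\top u_\pm$ and $q_\pm=Hv_\pm$. Since $\|v_+\|_1=\sqrt2\,r$ and $\|v_-\|_1=\sqrt2$, at step $N$ we have

$$p_+\cdot q_+\ge r/2,\qquad p_-\cdot q_-\ge1/2. \tag{3}$$

**The three features.** By [4], $U=[U_+,u_0,U_-]$ consists of the maj-maj, maj-min and min-min directions, with $u_0=(\mathbf 1_m,-\mathbf 1_m)/\sqrt k$. Define

$$V_0=\Big[\frac{\mathbf 1_{\rm maj}}{\sqrt{mR}},\,-\frac{\mathbf 1_{\rm min}}{\sqrt m}\Big],\qquad \sigma=\frac{(r,1)}{\sqrt2},\qquad D=\operatorname{diag}(\alpha,\beta).$$

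Then $Z=rU_+V_+^\top+u_0\sigma^\top V_0^\top+U_-V_-^\top$. Partition $Q=[Q_+,Q_0,Q_-]$ accordingly. Substitution in (1) shows that the spectral run has the form

$$W=xU_+Q_+^\top+wu_0Q_0^\top+yU_-Q_-^\top,\qquad H=xQ_+V_+^\top+Q_0g^\top V_0^\top+yQ_-V_-^\top,$$

where $g\in\mathbb R^2$ and

$$\begin{aligned}
x&\leftarrow(1+E_+)x, & E_+&=\alpha(r-x^2),\\
y&\leftarrow(1+E_-)y, & E_-&=\beta(1-y^2),\\
(w,g)&\leftarrow(w+E_0\cdot g,\ g+wE_0), & E_0&=D(\sigma-wg).
\end{aligned}\tag{4}$$

Initially $x=y=w=\varepsilon$ and $g=\varepsilon\sigma/\|\sigma\|$. These recursions also hold for time-varying weights. The operator norms of $W$, $H\Omega H^\top$, $E$ and $Z-WH$ are maxima over the three blocks.

While $y^2<1/2$, the value $y$ grows by a factor of at most $1+\beta$. So (3) gives

$$N\ge\frac{\delta-1}{\log(1+\beta)}\ge\frac{\delta-1}{\beta}. \tag{5}$$

*Remark.* The reweighted closed form in [1] keeps $g$ parallel to $\sigma$. That requires $D\sigma\parallel\sigma$, which fails when $\alpha\ne\beta$. We therefore retain both coordinates of $g$. The formulas in [1] for the other two features are unaffected.

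## IV. Analysis

We first compute the vanilla baseline (A). We then bound all fixed weights (B), treat other initializations (C), allow the weights to change (D), and compare the resulting learning times (E).

### A. Step Count of Vanilla ERM

**Proposition 1.** *Let $\alpha=\beta$. If $\beta>1/r$, the weights are not reliable at any $\delta$. If $\beta<1/r$, they are stable, and the spectral run has $N/\delta\to1/\log(1+\beta)$ as $\delta\to\infty$.*

*Proof.* Here $g=w\sigma/\|\sigma\|$ throughout. The quantities $x/\sqrt r$, $w/\sqrt{\|\sigma\|}$ and $y$ follow

$$\xi\leftarrow\xi\,\big(1+a(1-\xi^2)\big), \tag{6}$$

with $a=\beta r$, $\beta\|\sigma\|$ and $\beta$, respectively.

If $\beta r<1$, Lemma B.2 and (5) give convergence and the stated time. At the limit, (2) gives $\lambda\le2\beta r<2$.

If $\beta r>1$, the fixed points $x=\pm\sqrt r$ are repelling, so an orbit converges to one only by landing on it. Each $x_t$ is a nonconstant polynomial in $\varepsilon$. Hence only countably many $\varepsilon$ lead to a global minimizer. ∎

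### B. Step Count of Reweighted ERM

**Theorem 2.** *Consider fixed $\alpha,\beta>0$ and spectral initialization.*

*(a) If the weights are reliable at $\delta$, then $\beta\le4/(r+1)$, and*
$$N\ge\tfrac14(\sqrt R+1)(\delta-1).$$

*(b) If they are stable at $\delta$, then $\beta<2/(r+1)$, and $N\ge\frac12(\sqrt R+1)(\delta-1)$.*

*(c) For $0<s<2$ and $R\ge R_0(s)$, the square-root weights $(\alpha,\beta)=(s/R,s/r)$ are stable for all large $\delta$, and $N/\delta\to1/\log(1+s/r)$.*

Part (a) cannot be deduced from the absence of stable minimizers. For square-root weights, the minimizer $W=R^{1/8}UQ^\top$, $H=R^{-1/8}QU^\top Z$ has $\lambda\le2\beta R^{1/4}$ by (2). It is therefore stable for all $\beta<R^{-1/4}$.

Instead, we compare two growth rates. The iterate $F^t$ is a polynomial of degree at most $3^t$. If its derivative grows exponentially faster than $3^t$, nearby runs cannot remain uniformly bounded. For $\Lambda>3$, define

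$$\pi(\Lambda)=\max\Big\{\frac{1-\nu}{2},\ 1-2\nu\Big\}>0,\qquad \nu=\frac{\log3}{\log\Lambda}.$$

**Lemma 3.** *Let $F$ be a real polynomial self-map of degree three, let $J_t$ be the Jacobian of $F^t$ at $\theta_0$, and let $\zeta$ be a centered Gaussian vector. Suppose $\liminf_t(\mathbb E\|J_t\zeta\|^2)^{1/(2t)}\ge\Lambda>3$. Then, for every $K>0$,*

$$\limsup_{z\downarrow0}\ \Pr\Big[\sup_t\|F^t(\theta_0+z\zeta)\|>K\Big]\ge\pi(\Lambda).$$

The proof is in Appendix B. We next find the required growth in directions that couple the maj-maj and min-min features.

Call $\theta$ *split* if there is an orthogonal decomposition $\mathbb R^d=\mathcal Q_+\oplus\mathcal Q_-\oplus\mathcal Q_0$ such that $p_\pm,q_\pm\in\mathcal Q_\pm$, while $W^\top u,Hv\in\mathcal Q_0$ for all $u\perp u_\pm$ and $v\perp v_\pm$. The map (1) preserves this property, with the same subspaces, and acts by

$$(p_\pm,q_\pm)\leftarrow(p_\pm+E_\pm q_\pm,\ q_\pm+E_\pm p_\pm), \tag{7}$$

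where $E_+=\alpha(r-p_+\cdot q_+)$ and $E_-=\beta(1-p_-\cdot q_-)$.

Let $\mathcal B$ be the space of perturbations

$$\Delta_W=u_+\xi_1^\top+u_-\xi_3^\top,\quad \Delta_H=\xi_2v_-^\top+\xi_4v_+^\top,\qquad \xi_1,\xi_4\in\mathcal Q_-,\quad \xi_2,\xi_3\in\mathcal Q_+ .$$

The Hessian sends $\Delta$ to $(\Gamma H^\top-E\Delta_H^\top,\ W^\top\Gamma-\Delta_W^\top E)$, where $\Gamma=(\Delta_WH+W\Delta_H)\Omega$. At a split point and for $\Delta\in\mathcal B$, the matrix $\Gamma$ is a combination of $u_+v_-^\top$ and $u_-v_+^\top$. It follows that the Hessian preserves $\mathcal B$. Its quadratic form there is

$$\beta(\xi_1\cdot q_-+\xi_2\cdot p_+)^2+\alpha(\xi_3\cdot q_++\xi_4\cdot p_-)^2-2E_+\,\xi_1\cdot\xi_4-2E_-\,\xi_2\cdot\xi_3. \tag{8}$$

Write $B_t$ for the restriction of $I-\nabla^2\mathcal L(\theta_t)$ to $\mathcal B$.

**Lemma 4.** *Let $\theta_0$ be split, and let $\Lambda=\beta(r+1)-1>3$. Suppose every $B_t$ is invertible. Suppose also that $p_\pm,q_\pm$ converge to limits with $p_+\cdot q_+=r$, $p_-\cdot q_-=1$ and $\|p_\pm\|=\|q_\pm\|$. Then $\liminf_t\|J_t\|^{1/t}\ge\Lambda$.*

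*Proof.* By (8), $B_t$ converges to a symmetric operator $B$. In the limit, the direction $(\xi_1,\xi_2,\xi_3,\xi_4)=(q_-,p_+,0,0)$ gives (8) the Rayleigh quotient

$$\beta(\|p_+\|^2+\|q_-\|^2)\ge\beta(r+1). \tag{9}$$

Thus $B$ has an eigenvalue at most $-\Lambda$. Let $\Pi$ project onto its eigenspaces of modulus at least $\Lambda$, and let $\Lambda_0<\Lambda$ bound the remaining moduli.

Take $0<\iota<(\Lambda-\Lambda_0)/4$, and choose $t_1$ such that $\|B_t-B\|\le\iota$ for $t\ge t_1$. If $\|\Pi\xi\|\ge\|(I-\Pi)\xi\|$, then

$$\|\Pi B_t\xi\|\ge(\Lambda-2\iota)\|\Pi\xi\|,\qquad \|(I-\Pi)B_t\xi\|\le(\Lambda_0+2\iota)\|\Pi\xi\|.$$

So this cone is preserved after $t_1$, and its vectors grow at rate at least $\Lambda-2\iota$. By invertibility, some initial vector is mapped to a nonzero vector of the cone at time $t_1$. Let $\iota\to0$. ∎

*Proof of Theorem 2.* (a) Suppose the weights are reliable at $\delta$ and $\beta(r+1)>4$. They are then reliable at all nearby $\delta$.

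The spectral initialization is split, with one-dimensional $\mathcal Q_\pm$. By (8),

$$I-B_t=\begin{pmatrix}\beta y^2&\beta xy&0&-E_+\\ \beta xy&\beta x^2&-E_-&0\\ 0&-E_-&\alpha x^2&\alpha xy\\ -E_+&0&\alpha xy&\alpha y^2\end{pmatrix}.$$

As a polynomial in $(x,y)$, $\det B_t$ has leading homogeneous part

$$-\alpha\beta\,(\alpha^2x^8+\alpha\beta x^4y^4+\beta^2y^8),$$

which is negative away from the origin. Both $x_t$ and $y_t$ are nonconstant polynomials in $\varepsilon$. Hence $\det B_t$ is a nonzero polynomial in $\varepsilon$. After an arbitrarily small change of $\delta$, every $B_t$ is therefore invertible.

The run converges to a global minimizer and has $p_\pm=q_\pm$, so Lemma 4 applies. Apply Lemma 3 with a standard Gaussian $\zeta$. The probability in that lemma has positive limit superior for every $K$. Reliability makes it tend to zero for some $K$, a contradiction. The bound on $N$ follows from (5).

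(b) At the limit, (9) gives $\beta(r+1)\le\lambda<2$. Use (5).

(c) Both $x/\sqrt r$ and $y$ follow (6) with $a=\mu:=s/r$. The last recursion in (4) is unchanged by the rescaling

$$(w,g,\sigma,D)\mapsto(w/\sqrt c,\ g/\sqrt c,\ \sigma/c,\ cD),\qquad c>0. \tag{10}$$

Taking $c=r$ gives $D=\operatorname{diag}(\mu,s)$ and $\|D\sigma\|=\mu$. For large $R$ and then large $\delta$, Lemmas B.2 and B.3 give convergence to a global minimizer and

$$N\le\delta/\log(1+\mu)+O_{R,s}(1).$$

This matches (5). At the limit, (2) and Lemma B.3 give $\lambda\le s+O_s(\sqrt\mu)<2$. ∎

### C. Other Initializations

The same threshold governs wide Gaussian initialization.

**Theorem 5.** *Fix $\alpha<1/r$ and $\beta<1$. Initialize all entries of $W$ and $H$ independently from $\mathcal N(0,e^{-2\delta}/d)$.*

*(a) If $\beta\le4/(r+1)$, then $N\ge\frac14(\sqrt R+1)(\delta-1)$ with probability tending to one as $d\to\infty$.*

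*(b) If $\beta>4/(r+1)$, then for all large $\delta$ outside a countable set, and every $K>0$,*

$$\limsup_{d\to\infty}\ \Pr\Big[\sup_t\|\theta_t\|>K\Big]\ge\pi\big(\beta(r+1)-1\big).$$

The bound in (b) is independent of $K$ and tends to one as $\beta r\to\infty$. The restrictions on $\alpha$ and $\beta$ exclude little. Testing the Hessian on $(u_\pm q_\pm^\top,p_\pm v_\pm^\top)$ shows that every global minimizer has $\lambda\ge2\max\{\alpha r,\beta\}$.

*Proof.* Stack $W$ and $H^\top$ into a $(k+n)\times d$ matrix $\Theta$. GD commutes with right multiplication by orthogonal matrices, and zero columns stay zero. For $d\ge k+n$, Bartlett's decomposition [19] lets us replace the initialization by the square matrix

$$\varepsilon(I+d^{-1/2}\zeta_d).$$

Here $\zeta_d$ is lower triangular with independent entries. They are standard Gaussian below the diagonal, and the $i$th diagonal entry is $\chi_{d-i+1}-\sqrt d$. By Stirling's formula and Scheffé's lemma, $\zeta_d$ converges in total variation to a triangular Gaussian matrix $\zeta$ with diagonal variance $1/2$.

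*The reference run.* The point $\varepsilon I$ is split, with $\mathcal Q_\pm=\operatorname{span}(p_\pm,q_\pm)$. In each pair, $p+q$ and $p-q$ are orthogonal, and (7) only rescales them. Thus $\|p\|=\|q\|$ throughout.

Normalize the pair's target to one, and let $\xi,\xi'$ be the signed lengths of $(p+q)/2$ and $(p-q)/2$. They start equal, at a value at most $\varepsilon/\sqrt2$. Each step multiplies them by $1+b$ and $1-b$, where

$$b=a(1-\xi^2+\xi'^2),\qquad a\in\{\alpha r,\beta\}.$$

While $\xi<1/2$, we have $3a/4\le b\le a$. In particular, $p_-\cdot q_-\le e^{-2}/2$ for $t\le(\delta-1)/\log(1+\beta)$. Continuity and (3) prove (a).

At the first step with $\xi\ge1/2$, the point $(\xi,\xi')$ lies within $\varepsilon$ of $[1/2,1]\times\{0\}$. By Lemma B.2, runs from this segment converge to $(1,0)$, where the pair's loss has sharpness $2a<2$. Lemma B.1 and compactness show that both pairs converge to zero residual when $\delta$ is large.

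*Perturbing the reference run.* The determinant of $B_t$ is a polynomial in $\varepsilon$, with value $(1-\alpha^2R)^2(1-\beta^2)^2\ne0$ at zero. So Lemma 4 applies outside a countable set of $\delta$.

If the reference run $\Theta_t$ is unbounded, (b) follows by continuity. Otherwise, $J_t(\varepsilon A)=\Theta_tA$ is bounded for every antisymmetric $A$. Every square matrix is the sum of an antisymmetric and a lower triangular matrix. The growth in Lemma 4 therefore occurs on the support of $\zeta$, and Lemma 3 applies to $\varepsilon\zeta$.

Choose $z_j\downarrow0$ attaining its limit superior, and put $d_j=\lceil z_j^{-2}\rceil$. Since $z_j\sqrt{d_j}\to1$, the total variation distance between $z_j\zeta$ and $d_j^{-1/2}\zeta_{d_j}$ tends to zero. This proves (b). ∎

In the classical descent regime, neither randomness nor large width is needed.

**Theorem 6.** *Fix $\alpha,\beta>0$ and $\kappa\in(0,1]$, and take any $\theta_0$ with $\|\theta_0\|\le e^{-\delta}$. Suppose $\lambda(\theta_t)\le2$ for $t\le N$, and*
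$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\kappa\|\nabla\mathcal L(\theta_t)\|^2\qquad(t<N).$$
*Then $N\ge\kappa\sqrt R\,\delta/50$.*

*Proof.* Assume $N<\infty$. At any point, (1) gives

$$p_-\leftarrow(I-H\Omega H^\top)p_-+\beta q_-,\qquad q_-\leftarrow(I-\beta W^\top W)q_-+\beta p_- .$$

Both matrices in parentheses have norm at most one, by (2). Thus $\|p_-\|+\|q_-\|$ grows by a factor of at most $1+\beta$. It starts at most $\sqrt2\,\varepsilon$ and reaches $\sqrt2$ by (3). Hence $N\ge\delta/\beta$.

It remains to bound $\beta$. Initially $\|WH\|<0.07$ and $u_\pm^\top Ev_\pm\le2$. It follows that $\alpha r,\beta\le2.2$, and

$$\mathcal L(\theta_0)\le\tfrac12(1.07)^2\,m(\alpha R+\beta)\le2.6\,mr.$$

One step changes $\|H\|_F^2-\|W\|_F^2$ by $\|W^\top E\|_F^2-\|EH^\top\|_F^2\le\|\nabla\mathcal L\|^2$. Summing the descent inequalities and using (2), at step $N$ we get

$$\|H\|_F^2\le\|W\|_F^2+3mr/\kappa,\qquad \|W\|_F^2\le k\|W\|^2\le4m/\beta .$$

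Let $S$ be $Y/r$ with its minority rows set to zero, so that $\|S\|=1$. At step $N$, each true-class logit is at least $1-1/k-1/4\ge1/2$. Therefore

$$\|W\|_F\|H\|_F\ge\langle S,WH\rangle\ge mr/2.$$

Together these bounds give $(\beta r)^2\le64+48\beta r/\kappa$, and hence $\beta r\le50/\kappa$. ∎

### D. Stopping the Reweighting Early

We now allow arbitrary positive sequences $(\alpha_t,\beta_t)$. Call a schedule *stepwise stable* if, at every step, the loss used at that step has $\lambda(\theta_t)\le2$.

**Theorem 7.** *From spectral initialization, every stepwise stable schedule has*
$$N\ge\big(\delta+\tfrac14\log R-1\big)/\log3 .$$
*If also $\delta\ge2+\log R$, the following hold.*

*(a) Fixed weights with any step-size schedule: if $\beta_t/\alpha_t$ is constant, then $N\ge\sqrt R/512$.*

*(b) Deferred reweighting: if $R\ge256$ and $\alpha_t=\beta_t$ until $x_t^2$ first reaches $r/2$, then $N\ge\sqrt R\,(\delta-1)/8$.*

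*Proof.* By (2), $|E_\pm|\le2$ and $\beta_tx_t^2\le2$. Thus $|x_{t+1}|\le3|x_t|$ and $|y_{t+1}|\le(1+\beta_t)|y_t|$. The first claim follows from (3).

Assume $N<\infty$, and let $T\le N$ be the first step with $x_T^2\ge r/2$. We show that $b_t=x_t^2/r$ stays at least $1/2$ afterwards. It cannot decrease when $b_t\le1$. When $b_t>1$, testing the Hessian on $(u_+q_+^\top,p_+v_+^\top)$ gives $\alpha_tr(3b_t-1)\le2$. Consequently

$$b_{t+1}\ge b_t\Big(\frac{b_t+1}{3b_t-1}\Big)^2\ge\frac12,$$

because $2b(b+1)^2-(3b-1)^2=b(2b^2-5b+7)+b-1>0$ for $b>1$. Hence $\beta_t\le4/r$ for all $t\ge T$.

For $t<T$, we have $\alpha_tr/2\le E_+\le2$, so $\log(1+E_+)\ge\alpha_tr/4$. Since $x_T\le3\sqrt{r/2}$,

$$\sum_{t<T}\alpha_tr\le4\log(x_T/\varepsilon)\le8\delta .$$

Suppose $\alpha_tr\ge16\beta_t$ for all $t<T$. Then $|y_T|\le e^{-\delta/2}$, and reaching $y^2\ge1/2$ takes at least $r(\delta-1)/8$ further steps. This proves (b), and proves (a) in this case.

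In the remaining case of (a), $\alpha_tr<16\beta_t$ throughout. For $t<T$,

$$x_{t+1}^2-x_t^2=E_+(2+E_+)x_t^2\le64\beta_tx_t^2\le128 .$$

Thus $T\ge(r/2-\varepsilon^2)/128\ge r/512$. ∎

The proof suggests fitting the min-min feature before the classifier becomes large, and then removing the extra weight.

**Theorem 8.** *There are absolute constants $\mu,\delta_0,C>0$ with the following property. Start from spectral initialization with $\delta\ge\delta_0$, and keep $\alpha_t=\alpha:=\mu\sqrt{2/(R+1)}$. Use $\beta_t=1/2$ until $y_t^2$ first reaches $3/4$, and $\beta_t=\alpha$ from then on. This schedule is stepwise stable, converges to a global minimizer, and has*
$$N\le C(\delta+\log R).$$

The step size is constant. The minority weight starts at order $\sqrt R$ times the majority weight, as in [1]. The switching time depends only on $\delta$.

*Proof.* Take $\mu\le1/20$ small enough for Lemma B.3 with $s_0=1$. Note that $\alpha\|\sigma\|=\mu$ and $\mu\le\alpha r\le\sqrt2\mu$.

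*Before the switch.* By Lemma B.2, $y$ increases and stays at most one, and the switching time satisfies $T\le\delta/\log(3/2)+O(1)$.

Suppose $0\le g_j\le w\le1/2$ for $j=1,2$, as holds initially. Then both coordinates of $E_0$ are nonnegative, and their sum is at most $\mu+1/(2\sqrt2)<0.41$. The next iterate $(w',g')$ satisfies

$$w\le w'\le1.41w,\qquad g_j'\ge0,\qquad w'-g_j'\ge(1-E_{0,j})(w-g_j)\ge0 .$$

Likewise $x\le x'\le1.41x$ while $x\le1/2$. Since $\log1.41/\log1.5<6/7$, induction gives, for large $\delta$,

$$\varepsilon\le x_t,w_t\le O(e^{-\delta/7})\qquad(t\le T).$$

During this phase, $\|W\|,\|H\|\le1$ and $\|\Omega\|,\|E\|\le1/2$. So $\lambda\le3/2$ by (2).

*After the switch.* The value $y^2$ stays in $[3/4,1]$ and tends to one. The value $x/\sqrt r$ follows (6) with $\mu\le a\le1/2$. By Lemma B.2 and comparison with $a=\mu$, it increases to one, and $r-x^2\le1/4$ after $O(\delta+\log R)$ steps.

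Apply (10) with $c=\|\sigma\|$, which turns $D$ into $\mu I$. The bounds at the switch verify the hypotheses of Lemma B.3 when $\delta_0$ is large. The rescaled $w$ starts at least $\varepsilon/\sqrt r$. So $(w,g)$ converges to zero residual, and its unscaled residual stays below $1/4$ after $O(\delta+\log R)$ steps.

Finally, (2) and Lemma B.3 give $\lambda=O(\sqrt\mu)$ throughout this phase. This is below two for small $\mu$. ∎

### E. Implications for Learning Times

For fixed weights and spectral initialization, define the *cost* as $\liminf_{\delta\to\infty}N/\delta$. Let $\mathcal C_{\rm rel}$ and $\mathcal C_{\rm stab}$ be its infima over weights that are, respectively, reliable and stable for all large $\delta$. Define $\mathcal C_{\rm van}$ like $\mathcal C_{\rm rel}$, with the restriction $\alpha=\beta$.

**Corollary 9.** *For every $R\ge2$ and even $k\ge4$,*

$$\mathcal C_{\rm van}=\frac1{\log(1+1/\sqrt R)},\qquad \frac{\mathcal C_{\rm van}}{\mathcal C_{\rm rel}}<4,\qquad \frac{\mathcal C_{\rm van}}{\mathcal C_{\rm stab}}<2 .$$

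*The last ratio tends to two as $R\to\infty$.*

*Proof.* Combine Proposition 1, Theorem 2 and (5), using $\log(1+c/r)<c\log(1+1/r)$ for $c>1$. For the limit, let $R\to\infty$ and then $s\uparrow2$ in Theorem 2(c). ∎

The weights of [1] are thus asymptotically optimal among fixed stable weights. Measured in steps, however, they equalize learning times mainly by slowing the majorities. Switching the weights off recovers a gain of order $\sqrt R$ when $\delta\gtrsim\log R$.

## V. Future Work

For fixed reliable weights and large $R$, we have located the best speed-up only between two and four. Theorems 2(a) and 5(b) also leave open whether a run can fit the data before a large excursion. The fast schedule is proved for spectral initialization. Extending it to random initialization, and extending the lower bounds to cross-entropy, remain open.

## Appendix A. Background on Reweighting and Step Sizes

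### A. Learning Under Imbalance

The model, its three features and the square-root weights come from [1]. That work uses the spectral decomposition of [4] and the decoupled dynamics of [5], [6]. The convergent case of Proposition 1 is a form of those dynamics, included as a baseline.

Slow minority learning under GD is studied in [7], [8], and the effect of weights on convergence speed in [3]. Our lower bounds hold after the two weights and the step size are optimized jointly. Deferred reweighting was introduced in [9] to improve test accuracy. Theorem 7(b) concerns only its training time in the SSM.

### B. Large Step Sizes

Building on [10], Fang, Calhoun and Bi [11] compute the sharpness of both balanced and flattest minimizers of linear networks. With $\Omega$ as the input covariance, the curvature behind Theorem 2(b) and the existence of much flatter minimizers are instances of their results. They also show that any step size strictly stable for a flattest minimizer succeeds from some set of positive measure. Theorems 2(a) and 5 show that, for large $R$, most of this range is unreliable from the small initializations considered here.

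The threshold four is familiar from one-example catapult models [12], [13], and from scalar and decoupled matrix factorization [14]. Our unstable direction couples two features. We treat it with Beurling's inequality [15], as stated in [16]. The approximate balancing used in Theorem 6 and Lemma B.3 follows the idea of [20].

## Appendix B. Analysis Details

### A. Proof of Lemma 3

We use Beurling's inequality in the form of [16, Eq. (2.2)]. Let $P$ be entire, and put $M(z)=\max_{|z'|=z}|P(z')|$. Take $0<z_1<1$ and $0<\tau<M(z_1)$. Let $\mathcal E$ be the set of $z\in(z_1,1)$ with $\min_{|z'|=z}|P(z')|\le\tau$. Then

$$\log\frac{M(1)}\tau>\frac12\exp\Big(\frac12\int_{\mathcal E}\frac{dz}z\Big)\log\frac{M(z_1)}\tau . \tag{11}$$

If the orbit of $\theta_0$ leaves the closed ball of radius $K$, the lemma follows by continuity. Assume it does not. Let $G$ be the random set of real $z$ for which the orbit of $\theta_0+z\zeta$ stays in that ball.

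Fix $3<\Lambda_1<\Lambda$, and let $t\to\infty$. Choose a coordinate of $J_t\zeta$ with largest variance. Let $P(z)$ be that coordinate of $F^t(\theta_0+z\zeta)-F^t(\theta_0)$. With probability $1-o(1)$,

$$|P'(0)|\ge\Lambda_1^t\qquad\text{and}\qquad\|\zeta\|\le t.$$

Work on this event. The bound $\|F(\theta)\|\le C(1+\|\theta\|)^3$ also holds for complex $\theta$, so $\log M(1)\le C3^t\log t$. Moreover, $|P|\le2K$ on $G$.

Put $z_1=6K\Lambda_1^{-t}$. Cauchy's estimate gives $M(z_1)\ge6K$. Applying (11) with $\tau=2K$ yields

$$\int_{G\cap(z_1,1)}\frac{dz}z\le2t\log3+o(t).$$

Next define a polynomial $\widetilde P$ by $\widetilde P(z^2)=P(z)P(-z)$. Since $P(0)=0$, we have $|\widetilde P'(0)|=|P'(0)|^2$. Apply (11) to $\widetilde P$, with inner radius $z_1^2$ and $\tau=4K^2$. Changing variables gives

$$\int_{G\cap(-G)\cap(z_1,1)}\frac{dz}z\le t\log3+o(t).$$

Now draw $z\in(z_1,1)$ independently of $\zeta$, with density proportional to $1/z$. Put $\nu_1=\log3/\log\Lambda_1$. Since $\log(1/z_1)=t\log\Lambda_1+O(1)$,

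$$\Pr[z\in G]\le2\nu_1+o(1),\qquad \Pr[z\in G,\ -z\in G]\le\nu_1+o(1).$$

The law of $\zeta$ is symmetric, so $\Pr[z\notin G]=\Pr[-z\notin G]$. Hence $\Pr[z\notin G]\ge\pi(\Lambda_1)-o(1)$. As $z\to0$ in probability, the required limit superior is at least $\pi(\Lambda_1)$. Let $\Lambda_1\uparrow\Lambda$. ∎

### B. Convergence Near a Minimizer

**Lemma B.1.** *Let $\theta_*$ be a zero of a nonnegative polynomial loss, with $\lambda(\theta_*)<2$. Given any neighborhood of $\theta_*$, all unit-step GD runs starting close enough to $\theta_*$ stay in it and converge to zeros of the loss.*

*Proof.* This is the standard argument of [17]; see also [11, Theorem 2]. Near $\theta_*$, each step lowers the loss by at least $\kappa\|\nabla\mathcal L\|^2$ for some $\kappa>0$. The Łojasiewicz inequality gives $\|\nabla\mathcal L\|\ge c\mathcal L^\gamma$ there, for some $\gamma\in(0,1)$. By concavity,

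$$\|\theta_{t+1}-\theta_t\|\le C\big(\mathcal L(\theta_t)^{1-\gamma}-\mathcal L(\theta_{t+1})^{1-\gamma}\big).$$

The path therefore has length at most $C\mathcal L(\theta_0)^{1-\gamma}$, so it stays nearby and converges. Its limit is critical, and has zero loss by the Łojasiewicz inequality. ∎

### C. The Scalar Features

**Lemma B.2.** *For $0<a<1$ and $0<\xi_0\le1$, recursion (6) satisfies*
$$|\xi_t-1|\le Ce^{-c(t-t_0)}\quad\text{for }t\ge t_0:=\frac{\log(1/\xi_0)}{\log(1+a)},$$
*where $c,C>0$ depend only on $a$. For $a\le1/2$, the iterates stay at most one and are nondecreasing in both $t$ and $a$.*

*Proof.* The map $f(\xi)=(1+a)\xi-a\xi^3$ preserves $[0,\sqrt{1+1/a}]$ and its interior. If $p\ne q$ formed a two-cycle there, adding and subtracting the two equations would give

$$p^2-pq+q^2=1,\qquad p^2+pq+q^2=1+2/a.$$

These imply $pq=1/a>1$, whereas the first implies $pq\le1$. So there is no two-cycle.

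Coppel's theorem [18] states that every orbit of a continuous self-map of a compact interval without two-cycles converges to a fixed point. Zero is repelling, so our orbits converge to one. As $|f'(1)|<1$, convergence is uniform and geometric from $[1/2,1]$.

While $\xi_t<1/2$, it grows by a factor of at least $1+3a/4$. The sum of $\xi_t^2$ over this phase is thus bounded, and

$$\xi_t=\xi_0(1+a)^t\prod_{j<t}\Big(1-\frac{a\xi_j^2}{1+a}\Big)\ge c\,\xi_0(1+a)^t.$$

So the orbit enters $[1/2,1]$ by time $t_0+O(1)$, which proves the rate. For $a\le1/2$, the map is nondecreasing in $\xi\in[0,1]$ and in $a$, and $\xi\le f(\xi)\le1$. ∎

### D. The Maj-Min Feature

**Lemma B.3.** *For every $0<s_0<2$ there are $\mu_0,C_0>0$ with the following property. Let $D=\operatorname{diag}(\mu,s)$, where $0<\mu\le\mu_0$ and $\mu\le s\le s_0$, and let $\sigma\in\mathbb R^2$ satisfy $\|D\sigma\|=\mu$. There are $c,C>0$, depending only on $\mu$ and $s_0$, such that the last recursion of (4) converges whenever*
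$$0<w_0\le c,\qquad \|g_0\|\le2w_0,\qquad \sigma^\top Dg_0\ge0.$$
*Throughout the run,*
$$w^2\le1+C_0\mu,\qquad g^\top Dg+\|E_0\|\le C_0\sqrt\mu. \tag{12}$$
*Moreover, $\|\sigma-w_tg_t\|\le Ce^{-c(t-t_0)}$ for $t\ge t_0:=\log(1/w_0)/\log(1+\mu)$.*

*Proof.* The recursion is GD in $\phi=(w,g)$ on

$$\ell(\phi)=\tfrac12(\sigma-wg)^\top D(\sigma-wg)=\ell(0)-w\,\sigma^\top Dg+\tfrac12w^2g^\top Dg. \tag{13}$$

Since $\|\sigma\|\le1$, we have $\ell(0)\le\mu/2$. Take $\mu_0<1$, and take $c$ small enough that $\|\phi_0\|^2\le\mu$ and $\ell(\phi_0)\le\mu$.

*Descent.* Put $\kappa=(2-s_0)/4$. We prove by induction that each step lowers $\ell$ by at least $\kappa\|\nabla\ell\|^2$. In this part, implied constants depend only on $s_0$.

Suppose the claim holds before step $t$. Then $\ell\le\mu$ up to that step, and $\sum_{j<t}\|\nabla\ell(\phi_j)\|^2\le\mu/\kappa$. One step changes $w^2-\|g\|^2$ by at most $\|\nabla\ell\|^2$ in absolute value. Hence $|w^2-\|g\|^2|=O(\mu)$.

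With $b=|w|\|g\|$, one step changes $\|\phi\|^2$ by

$$4w\,E_0\cdot g+\|\nabla\ell\|^2\le4\mu(b-b^2)+\|\nabla\ell\|^2 .$$

The term $4\mu(b-b^2)$ is at most $\mu$, and is nonpositive for $b\ge1$. When $b<1$, we have $\|\phi\|^2\le2+O(\mu)$. Summing from the last step with $b<1$ gives $\|\phi_t\|^2\le2+O(\mu)$. Thus $w_t^2\le1+O(\mu)$.

The loss bound gives $\|E_0\|^2\le4\mu$ and $w^2g^\top Dg\le6\mu$. Also $g^\top Dg\le2w^2+O(\mu)$. Together these prove (12) at step $t$.

By (2), the sharpness at $\phi_t$ is at most $s_0+O(\sqrt\mu)$. The next step has length $O(\sqrt\mu)$, and third derivatives are $O(1)$ along it. For small $\mu_0$, the sharpness along the whole step is therefore at most $2-2\kappa$. Taylor's theorem closes the induction.

*Leaving the origin.* From now on, constants may also depend on $\mu$. The update is $\phi\leftarrow A\phi+O(\|\phi\|^3)$, where

$$A=I+\begin{pmatrix}0&(D\sigma)^\top\\ D\sigma&0\end{pmatrix}.$$

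This symmetric matrix has eigenvalues $1+\mu$, $1$ and $1-\mu$. Its top unit eigenvector is $\psi=(1,D\sigma/\mu)/\sqrt2$.

Put $\rho_t=w_0(1+\mu)^t$. As long as $\rho_t$ is at most a small constant $\bar\rho\le1$, induction and a geometric sum give $\|\phi_t\|\le3\rho_t$ and $\|\phi_t-A^t\phi_0\|=O(\rho_t^3)$. The initial conditions then imply

$$\phi_t=\gamma\rho_t\psi+O(\rho_t^3+w_0),\qquad 1/\sqrt2\le\gamma\le\sqrt5 .$$

At the last such step $t_1\le t_0$, we have $\rho_{t_1}\ge\bar\rho/2$, and (13) gives

$$\ell(\phi_{t_1})\le\ell(0)-\mu\rho_{t_1}^2/4+O(\bar\rho^4+w_0).$$

Choose $\bar\rho$ small and then $c$ small. The right side is at most $\ell(0)-c_1$, with $c_1>0$ independent of the initialization.

*Convergence.* For $t\ge t_1$, descent and (13) give $\mu|w|\|g\|\ge c_1$. Since $g$ is bounded, $|w|\ge c_2>0$. Therefore

$$\|\nabla\ell\|^2\ge w^2\|E_0\|^2\ge2\mu c_2^2\,\ell .$$

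The loss and the step lengths decay geometrically from $t_1$, which proves convergence and the stated rate. ∎
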